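# A short proof of asymptotic normality for the empirical extremogram and its generalised least squares estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Buhl and Klüppelberg (2019) proved a central limit theorem for the empirical extremogram of a regularly varying process whose observation area grows in some dimensions and stays fixed in the others. We give a short, self-contained proof. The anti-clustering condition is applied inside the characteristic function, where it replaces the growing neighbourhoods of Bolthausen's method by neighbourhoods of fixed radius. What remains is a law of large numbers for one lag at a time. Two of the original mixing conditions become unnecessary, and two further conditions are weakened. We also give a short derivation of consistency and asymptotic normality of the generalised least squares estimator.

**Keywords** anti-clustering · extremogram · generalised least squares · mixing · regularly varying process · Stein's method

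## 1 Introduction

The extremogram describes how an extreme value of a stationary process affects the chance of another one at a given lag. Davis and Mikosch (2009) proved a central limit theorem (CLT) for its empirical version in the time series case. Random fields on expanding grids were treated by Cho et al. (2016) and Buhl and Klüppelberg (2018).

Buhl and Klüppelberg (2019), henceforth BK, allow some dimensions of the grid to stay fixed. Their Theorem 1 is the CLT for the empirical extremogram under this observation scheme, and all their other CLTs rest on it. Their Theorem 4 passes from the empirical extremogram to the generalised least squares estimator (GLSE) of a parametric model.

The three papers on random fields follow Bolthausen (1982). In BK, the asymptotic variance is first computed by splitting the lags into three ranges. It is compared with a truncated variance, by which the sum is standardised. Stein's method is then run with neighbourhoods of radius $r_n\to\infty$. This leads to a sum of covariances over quadruples of sites, which is bounded by a case distinction. Several steps are taken over from Buhl and Klüppelberg (2018). A different proof, by large and small blocks, is given in Damek et al. (2023, Theorem 2.3) for fields on $\mathbb Z^2$. It assumes stretched exponential mixing, uniformly in the sizes of the index sets, and so does not cover the theorem of BK.

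The aim of this paper is a simpler proof of Theorem 1 of BK. The proofs in BK and Buhl and Klüppelberg (2018) use the anti-clustering condition to truncate a series of covariances. We use it to shrink the neighbourhoods in Stein's method to a radius that does not depend on $n$. This has the following effects:

– The variance of the sum is never computed and the sum is not standardised. Condition (M4i) of BK is not needed, and degenerate limits require no separate treatment.

– The sum over quadruples is replaced by a one-line variance bound at a single lag. Summability is needed only for $\alpha_{2,2}$, and the factor $r_n^{2w}$ disappears from the rate condition (M2).

– The argument applies to the estimator exactly as defined, jointly for all lags. There are no blocks and no boundary terms to remove.

The ingredients are classical. The method is that of Stein (1972), in the form of a differential equation for the characteristic function due to Tikhomirov (1980). The three error terms in (A.3) below are those of Bolthausen (1982). Fixed neighbourhoods were used by Jensen and Künsch (1994) and Comets and Janžura (1998) for conditionally centred fields, and a fixed radius that is sent to infinity afterwards occurs in the Lindeberg method of Dedecker (1998). Our contribution is the observation that anti-clustering gives the exceedance indicators an approximate form of conditional centring at a fixed radius, and that this suffices.

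Section 2 fixes the model and the notation. Section 3 states the CLT for the empirical extremogram, and Section 4 the result for the GLSE. The proofs are in the Appendix. Apart from textbook facts on weak convergence, they use only the covariance inequality for bounded mixing variables.

## 2 The model and the observation scheme

Let $\{X(s):s\in\mathbb R^d\}$ be strictly stationary and regularly varying. Thus there are $a_n\to\infty$ with $\mathbb P(|X(0)|>a_n)\sim n^{-d}$ such that, for each finite $I\subset\mathbb R^d$, the measures $n^d\,\mathbb P((X(s))_{s\in I}/a_n\in\cdot)$ converge vaguely on $\overline{\mathbb R}^{|I|}\setminus\{0\}$ to a non-null Radon measure $\mu_I$. Write $\mu=\mu_{\{0\}}$.

Fix $\mu$-continuous Borel sets $A,B\subset\overline{\mathbb R}\setminus\{0\}$ with $\mu(A)>0$. As in the proofs of BK, $A$ is bounded away from zero, say $A\subset\{|x|>\epsilon_0\}$ with $\epsilon_0>0$.

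**Assumption 1** The process is observed on $\mathcal D_n=\mathcal F\times\mathcal I_n$, where $\mathcal F\subset\mathbb Z^q$ is finite and fixed, $\mathcal I_n=\{1,\dots,n\}^w$, $w\ge1$ and $q+w=d$.

We use the following notation.

(1) For $\gamma>0$ let $\mathcal B(s,\gamma)=s+\{u\in\mathbb Z^d:\|u\|\le\gamma\}$. The observed lags are $h^{(1)},\dots,h^{(p)}\in\mathcal B(0,\gamma)$, and we put $h^{(p+1)}=0$.

(2) For $1\le i\le p+1$ the set $\mathcal D_{n,i}=\{s\in\mathcal D_n:s+h^{(i)}\in\mathcal D_n\}$ is a product $\mathcal F_i\times\mathcal I_{n,i}$. Here $\mathcal F_i\subset\mathcal F$ is non-empty and independent of $n$, and $\mathcal I_{n,i}\subset\mathcal I_n$ is a box with $|\mathcal I_{n,i}|\sim n^w$.

(3) For a sequence $m=m_n\to\infty$ and $1\le i\le p$, set
$$
J_i(s)=\mathbf 1\{X(s)/a_m\in A,\ X(s+h^{(i)})/a_m\in B\},\qquad J_{p+1}(s)=\mathbf 1\{X(s)/a_m\in A\}.
$$

(4) For $u\in\mathbb Z^d$ and $1\le i,j\le p+1$, set
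$$
\tau_{ij}(u)=\lim_{n\to\infty}m_n^d\,\mathbb E[J_i(0)J_j(u)],\qquad \mu_i=\tau_{ii}(0). \tag{2.1}
$$
Then $\mu_{p+1}=\mu(A)$, and $\rho_{AB}(h^{(i)})=\mu_i/\mu(A)$ is the *extremogram* at lag $h^{(i)}$ for $i\le p$.

The limits (2.1) are part of the setting of BK (their Assumption 2(6) and (7)), who denote them by $\tau_{\mathcal B(0,\gamma)\times\mathcal B(u,\gamma)}(D_i\times D_j)$ and $\mu_{\mathcal B(0,\gamma)}(D_i)$. They exist automatically if $B$ is also bounded away from zero, because the boundary of the set in question lies in finitely many $\mu_I$-null sets $\{x_s\in\partial A\cup\partial B\}$.

## 3 Asymptotic normality of the empirical extremogram

**Definition 1** For $1\le i\le p+1$ let
$$
\widehat\mu_i=\frac{m_n^d}{|\mathcal D_{n,i}|}\sum_{s\in\mathcal D_{n,i}}J_i(s),\qquad \mu_{n,i}=\mathbb E[\widehat\mu_i]=m_n^d\,\mathbb E[J_i(0)].
$$
For $i\le p$, the *empirical* and the *pre-asymptotic extremogram* are
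$$
\widehat\rho_{AB,m_n}(h^{(i)})=\frac{\widehat\mu_i}{\widehat\mu_{p+1}},\qquad \rho_{AB,m_n}(h^{(i)})=\frac{\mu_{n,i}}{\mu_{n,p+1}}.
$$

Let $\alpha_{k_1,k_2}$ be the mixing coefficients recalled in Appendix A.1. From now on $m_n,r_n\to\infty$ are sequences with
$$
m_n^d/n^w\to0,\qquad r_n^w/m_n^d\to0. \tag{3.1}
$$
Besides (3.1), BK impose the following conditions, in which $\ell$ runs over $\mathbb Z^w$.

**(M1)** $\alpha_{k_1,k_2}(x)\to0$ as $x\to\infty$, for all $k_1,k_2$.

**(M2)** $m_n^{2d}r_n^{2w}/n^w\to0$.

**(M3)** (Anti-clustering) For all $\epsilon>0$ and $\ell_{\mathcal F}\in\mathbb R^q$,
$$
\lim_{k\to\infty}\limsup_{n\to\infty}\sum_{k<\|\ell\|\le r_n}m_n^d\,\mathbb P\Big(\max_{s\in\mathcal B(0,\gamma)}|X(s)|>\epsilon a_m,\ \max_{s\in\mathcal B((\ell_{\mathcal F},\ell),\gamma)}|X(s)|>\epsilon a_m\Big)=0.
$$

**(M4i)** $m_n^d\sum_{\|\ell\|>r_n}\alpha_{1,1}(\|\ell\|)\to0$.

**(M4ii)** $\sum_\ell\alpha_{k_1,k_2}(\|\ell\|)<\infty$ for $2\le k_1+k_2\le4$.

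**(M4iii)** $m_n^{d/2}n^{w/2}\alpha_{1,n^w}(r_n)\to0$.

Only part of this list is needed.

**Theorem 1** *In the setting of Section 2, assume (3.1), (M3), (M4iii) and*
$$
m_n^{2d}/n^w\to0,\qquad \sum_{\ell\in\mathbb Z^w}\alpha_{2,2}(\|\ell\|)<\infty. \tag{3.2}
$$
*Then*
$$
\sqrt{\frac{n^w}{m_n^d}}\,\Big[\widehat\rho_{AB,m_n}(h^{(i)})-\rho_{AB,m_n}(h^{(i)})\Big]_{i=1,\dots,p}\xrightarrow{\mathcal D}\mathcal N(0,\Pi),\qquad \Pi=\mu(A)^{-4}F\Sigma F^{\top}. \tag{3.3}
$$
*Here $F=\big[\mu(A)\mathrm{Id}_p,\ -(\mu_1,\dots,\mu_p)^\top\big]\in\mathbb R^{p\times(p+1)}$, and $\Sigma$ has the finite entries*
$$
\Sigma_{ij}=\sum_{\ell\in\mathbb Z^w}\Gamma_{ij}(\ell),\qquad \Gamma_{ij}(\ell)=\frac1{|\mathcal F_i||\mathcal F_j|}\sum_{f\in\mathcal F_i}\sum_{f'\in\mathcal F_j}\tau_{ij}(f'-f,\ell). \tag{3.4}
$$

Since (M2) and (M4ii) imply (3.2), this contains Theorem 1 of BK. The proof is in Appendix A.2.

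*Remark 1* Grouping the pairs in (3.4) by $\ell_{\mathcal F}=f'-f$ and separating the zero lag gives formula (3.10) of BK, up to a misprint. Their (3.5) and (3.6) have $f-f'$ in place of $f'-f$. This is immaterial when $\mathcal F_i=\mathcal F_j$, in particular on the diagonal, but not in general.

For example, let $X(f,t)=\frac12\max\{Z(f,t),Z(f+1,t)\}$ with independent standard Fréchet variables $Z(f,t)$. Take $\mathcal F=\{0,1\}$, $w=p=1$, $h^{(1)}=(1,0)$ and $A=B=(1,\infty)$. The only non-zero values of $\tau_{12}$ are $\tau_{12}(0,0)=\tau_{12}(1,0)=\frac12$. Independence in $t$ gives directly $(n/m_n^2)\operatorname{Cov}[\widehat\mu_1,\widehat\mu_2]\to\frac12$. This agrees with (3.4), whereas the opposite sign gives $\frac14$.

## 4 Generalised least squares estimates

Let $\rho(\theta)=[\rho_{AB,\theta}(h^{(i)})]_{i=1,\dots,p}$, for $\theta\in\Theta\subset\mathbb R^\kappa$, be a parametric model whose true parameter $\theta^\star$ is an interior point of $\Theta$. Let $\widehat\rho_n$ be an estimator of $\rho(\theta^\star)$, such as the empirical extremogram or a bias corrected version of it.

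**Definition 2** Put $\widehat g_n(\theta)=\widehat\rho_n-\rho(\theta)$. Given positive definite weight matrices $V(\theta)$, the GLSE is
$$
\widehat\theta_{n,V}=\operatorname*{arg\,min}_{\theta\in\Theta}\ \widehat g_n(\theta)^\top V(\theta)\,\widehat g_n(\theta). \tag{4.1}
$$

As in BK, the definition presupposes that a measurable minimiser exists. Their conditions are as follows, with $|\cdot|$ the Euclidean norm.

**Assumption 2**

**(G1)** $\widehat g_n(\theta^\star)\xrightarrow{P}0$.

**(G2)** $\sqrt{n^w/m_n^d}\ \widehat g_n(\theta^\star)\xrightarrow{\mathcal D}\mathcal N(0,\Pi)$.

**(G3)** $\inf\{|\rho(\theta_1)-\rho(\theta_2)|:|\theta_1-\theta_2|\ge\epsilon\}>0$ for every $\epsilon>0$. For compact $\Theta$ and continuous $\rho$, this is just injectivity of $\rho$.

**(G4)** $\rho$ is of class $C^{z_1}$.

**(G5)** $V$ is of class $C^{z_2}$, and $\sup_\theta(\|V(\theta)\|+\|V(\theta)^{-1}\|)<\infty$.

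**(G6)** The Jacobian matrix $\mathrm P(\theta)$ of $-\rho$ has rank $\kappa$ at $\theta^\star$.

Only the symmetric part of $V$ enters (4.1), and the bound in (G5) is understood for that part. The distinction is void if $V$ is symmetric or $\Theta$ is compact. Theorem 1 yields (G2) whenever $\rho_{AB,m_n}-\rho_{AB}=o\big(\sqrt{m_n^d/n^w}\big)$ at the observed lags.

**Theorem 2** (Theorem 4 of BK) *Under (G1) and (G3)–(G5) with $z_1=z_2=0$, we have $\widehat\theta_{n,V}\xrightarrow{P}\theta^\star$. Under (G2)–(G6) with $z_1=z_2=1$,*
$$
\sqrt{\frac{n^w}{m_n^d}}\,(\widehat\theta_{n,V}-\theta^\star)\xrightarrow{\mathcal D}\mathcal N(0,G\,\Pi\,G^\top),\qquad G=(\mathrm P^\top W\mathrm P)^{-1}\mathrm P^\top W, \tag{4.2}
$$
*where $\mathrm P=\mathrm P(\theta^\star)$ and $W=V(\theta^\star)+V(\theta^\star)^\top$.*

The proof, in Appendix A.3, obtains both consistency and the rate from one comparison of the criterion at $\widehat\theta_{n,V}$ and $\theta^\star$. This device is standard in minimum distance estimation, see Pakes and Pollard (1989), and we claim no novelty for it. For a related estimator of tail dependence see Einmahl et al. (2018).

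## A Appendix

### A.1 Mixing in the increasing dimensions

For $\Lambda\subset\mathbb Z^w$, let $\sigma_\Lambda$ be the $\sigma$-algebra generated by the values of $X$ on $\bigcup_{s\in\mathcal F\times\Lambda}\mathcal B(s,\gamma)$. Thus $J_i(f,z)$ is $\sigma_{\{z\}}$-measurable for $f\in\mathcal F$. With $\operatorname{dist}(\Lambda_1,\Lambda_2)=\inf\{\|z-z'\|:z\in\Lambda_1,\ z'\in\Lambda_2\}$, define
$$
\alpha_{k_1,k_2}(x)=\sup\big\{|\mathbb P(A_1\cap A_2)-\mathbb P(A_1)\mathbb P(A_2)|:\ A_i\in\sigma_{\Lambda_i},\ |\Lambda_i|\le k_i,\ \operatorname{dist}(\Lambda_1,\Lambda_2)\ge x\big\}. \tag{A.1}
$$

These are the coefficients with which BK work: they introduce $\alpha_{k_1,k_2}$ without the balls in their (A.1) and redefine it with the balls in their (A.2). They measure the distance between $\mathcal F\times\Lambda_1$ and $\mathcal F\times\Lambda_2$, and use that it is at least $\operatorname{dist}(\Lambda_1,\Lambda_2)$. For the Euclidean norm and all other $p$-norms the two distances coincide.

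If $U_i$ is real, bounded and $\sigma_{\Lambda_i}$-measurable, with $\Lambda_1,\Lambda_2$ as in (A.1), then by Ibragimov and Linnik (1971, Theorem 17.2.1),
$$
|\operatorname{Cov}[U_1,U_2]|\le4\,\|U_1\|_\infty\|U_2\|_\infty\,\alpha_{k_1,k_2}(x). \tag{A.2}
$$

### A.2 Proof of Theorem 1

Part I is an elementary CLT, and Part II checks its three conditions. The indices $z,\ell,u$ run over $\mathbb Z^w$, and dependence on $n$ is mostly suppressed.

**Part I: A CLT with neighbourhoods of fixed radius**

**Lemma A.1** *For each $n$ let $\xi_z$, $z\in\mathbb Z^w$, be bounded real random variables, all but finitely many identically zero. Put*
$$
S=\sum_z\xi_z,\qquad S_{z,k}=\sum_{\|\ell\|>k}\xi_{z+\ell},\qquad Q_\ell=\sum_z\xi_z\xi_{z+\ell}.
$$
*Suppose that, as $n\to\infty$,*

*(a) $\sum_z\mathbb E|\xi_z|^3\to0$;*

*(b) $Q_\ell\to c_\ell$ in $L^1$ for each fixed $\ell$, where the $c_\ell$ are constants with $\sum_\ell|c_\ell|<\infty$;*

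*(c) $\lim_{k\to\infty}\limsup_{n\to\infty}\sup_{|t|\le t_0}\sum_z\big|\mathbb E[\xi_ze^{\mathrm itS_{z,k}}]\big|=0$ for each $t_0>0$.*

*Then $v=\sum_\ell c_\ell$ is non-negative and $S\xrightarrow{\mathcal D}\mathcal N(0,v)$.*

*Proof* Fix $k$. The sum $T_z=S-S_{z,k}$ has $K=|\{\ell:\|\ell\|\le k\}|$ terms, a number independent of $n$. Since $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$,
$$
e^{\mathrm itS}=e^{\mathrm itS_{z,k}}+\mathrm it\,T_z\,e^{\mathrm itS}+R_z,\qquad |R_z|\le t^2T_z^2/2.
$$
Multiply by $\mathrm i\xi_z$, sum over $z$ and take expectations. The left side becomes $\varphi_n'(t)$, where $\varphi_n(t)=\mathbb E[e^{\mathrm itS}]$. We have $\sum_z\xi_zT_z=\sum_{\|\ell\|\le k}Q_\ell$, and Hölder's inequality gives $\sum_z|\xi_z|T_z^2\le K^2\sum_z|\xi_z|^3$. Hence
$$
|\varphi_n'(t)+vt\varphi_n(t)|\le\sum_z\big|\mathbb E[\xi_ze^{\mathrm itS_{z,k}}]\big|+|t|\,\mathbb E\Big|\sum_{\|\ell\|\le k}Q_\ell-v\Big|+\frac{t^2K^2}2\sum_z\mathbb E|\xi_z|^3. \tag{A.3}
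$$
Let $n\to\infty$ and then $k\to\infty$. By (a)–(c), the left side tends to zero uniformly on compact sets. So does the derivative of $e^{vt^2/2}\varphi_n(t)$, and this function equals $1$ at $t=0$. Therefore $\varphi_n(t)\to e^{-vt^2/2}$ for all $t$. As $|\varphi_n|\le1$, we have $v\ge0$, and Lévy's continuity theorem completes the proof. $\square$

**Part II: Application to the empirical extremogram**

Write $M=m_n^d$, $N=n^w$ and $b=\sqrt{M/N}$, so that $b\to0$. Fix $\lambda\in\mathbb R^{p+1}$ and define
$$
\xi_z=b\sum_{i=1}^{p+1}\lambda_i\,\frac{N}{|\mathcal D_{n,i}|}\,\mathbf 1\{z\in\mathcal I_{n,i}\}\sum_{f\in\mathcal F_i}\big(J_i(f,z)-\mathbb E[J_i(f,z)]\big).
$$
Then $\xi_z$ is centred and $\sigma_{\{z\}}$-measurable, it vanishes for $z\notin\mathcal I_n$, and
$$
S=b^{-1}\sum_{i=1}^{p+1}\lambda_i(\widehat\mu_i-\mu_{n,i}).
$$
Below, $C$ denotes constants that do not depend on $n,z,\ell,k$ or $t$.

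The event $E_z=\{\max_{f\in\mathcal F}|X(f,z)|>\epsilon_0a_m\}$ has probability at most $C/M$, and $J_i(f,z)\le\mathbf 1_{E_z}$. Hence $|\xi_z|\le Cb\,(\mathbf 1_{E_z}+1/M)$. Since $Nb^2=M$, this gives
$$
|\xi_z|\le Cb,\qquad \sum_z\mathbb E|\xi_z\xi_{z+\ell}|\le C\big(M\,\mathbb P(E_0\cap E_\ell)+1/M\big). \tag{A.4}
$$
By a union bound and stationarity, $\mathbb P(E_0\cap E_\ell)$ is at most the sum over $f,f'\in\mathcal F$ of the probabilities in (M3) with $\epsilon=\epsilon_0$ and $\ell_{\mathcal F}=f'-f$. Thus (M3) and $r_n^w/M\to0$ yield
$$
\lim_{k\to\infty}\limsup_{n\to\infty}\delta_n(k)=0,\qquad\text{where}\quad\delta_n(k)=\sum_{k<\|\ell\|\le r_n}\sum_z\mathbb E|\xi_z\xi_{z+\ell}|. \tag{A.5}
$$

*Condition (a).* By (A.4) with $\ell=0$, we have $\sum_z\mathbb E|\xi_z|^3\le Cb\sum_z\mathbb E[\xi_z^2]\le Cb\to0$.

*Condition (b).* Fix $\ell$. The number $N_{ij}$ of $z\in\mathcal I_{n,i}$ with $z+\ell\in\mathcal I_{n,j}$ satisfies $N_{ij}\sim N$. By stationarity, (2.1) and $\mathbb E[J_i(0)]\le C/M$,
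$$
\mathbb E[Q_\ell]=\sum_{i,j}\lambda_i\lambda_j\frac{N\,N_{ij}}{|\mathcal D_{n,i}||\mathcal D_{n,j}|}\sum_{f\in\mathcal F_i}\sum_{f'\in\mathcal F_j}M\operatorname{Cov}[J_i(0),J_j(f'-f,\ell)]\ \longrightarrow\ \lambda^\top\Gamma(\ell)\lambda=:c_\ell.
$$
The distance between $\{z,z+\ell\}$ and its translate by $u$ is one of $\|u\|$, $\|u+\ell\|$ and $\|u-\ell\|$. So (A.2), (A.4) and (3.2) give
$$
\operatorname{Var}[Q_\ell]\le CNb^4\cdot3\sum_u\alpha_{2,2}(\|u\|)\le C\,M^2/N\to0.
$$
Hence $Q_\ell\to c_\ell$ in $L^2$. By Fatou's lemma, $\sum_{\|\ell\|>k}|c_\ell|\le\liminf_n\delta_n(k)$, which is finite for large $k$ by (A.5).

*Condition (c).* For $r_n\ge k$ we have $|e^{\mathrm itS_{z,k}}-e^{\mathrm itS_{z,r_n}}|\le|t|\sum_{k<\|\ell\|\le r_n}|\xi_{z+\ell}|$. The sum $S_{z,r_n}$ involves at most $N$ sites, all at distance more than $r_n$ from $z$. Applying (A.2) to the centred variable $\xi_z$ and to $\cos(tS_{z,r_n})$ and $\sin(tS_{z,r_n})$, we obtain
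$$
\sum_z\big|\mathbb E[\xi_ze^{\mathrm itS_{z,k}}]\big|\le|t|\,\delta_n(k)+CNb\,\alpha_{1,N}(r_n).
$$
As $Nb=\sqrt{MN}$, condition (c) follows from (A.5) and (M4iii).

*Conclusion.* The entries of $\Gamma(\ell)$ are non-negative, so summability of $c_\ell$ for $\lambda=(1,\dots,1)^\top$ shows that the series in (3.4) converge. The matrix $\Sigma$ is symmetric because $\Gamma(-\ell)=\Gamma(\ell)^\top$. Lemma A.1 gives $S\xrightarrow{\mathcal D}\mathcal N(0,\lambda^\top\Sigma\lambda)$ for every $\lambda$. By the Cramér–Wold device,
$$
b^{-1}\big[\widehat\mu_i-\mu_{n,i}\big]_{i=1,\dots,p+1}\xrightarrow{\mathcal D}\mathcal N(0,\Sigma).
$$
Since $b\to0$ and $\mu_{n,i}\to\mu_i$, it follows that $\widehat\mu_{p+1}\xrightarrow{P}\mu(A)>0$. Finally, on $\{\widehat\mu_{p+1}>0\}$,
$$
\frac{\widehat\mu_i}{\widehat\mu_{p+1}}-\frac{\mu_{n,i}}{\mu_{n,p+1}}=\frac{\mu_{n,p+1}(\widehat\mu_i-\mu_{n,i})-\mu_{n,i}(\widehat\mu_{p+1}-\mu_{n,p+1})}{\widehat\mu_{p+1}\,\mu_{n,p+1}},
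$$
and Slutsky's theorem gives (3.3). $\square$

### A.3 Proof of Theorem 2

Write $\widehat\theta=\widehat\theta_{n,V}$, $\Delta=\widehat\theta-\theta^\star$, $g^\star=\widehat g_n(\theta^\star)$ and $g=\widehat g_n(\widehat\theta)$, and again let $b=\sqrt{m_n^d/n^w}$. By (G5) there are $0<c_1\le c_2<\infty$ with $c_1|x|^2\le x^\top V(\theta)x\le c_2|x|^2$ for all $x$ and $\theta$. Since $\widehat\theta$ minimises (4.1), we get $c_1|g|^2\le c_2|g^\star|^2$. Therefore
$$
|g|\le C|g^\star|,\qquad |\rho(\theta^\star)-\rho(\widehat\theta)|=|g-g^\star|\le C|g^\star|. \tag{A.6}
$$
Consistency now follows from (G1) and (G3).

Next assume (G2)–(G6) with $z_1=z_2=1$. Then $g^\star=O_P(b)$, so $\widehat\theta$ is consistent and $g=O_P(b)$. Differentiability of $\rho$ at $\theta^\star$ gives $g-g^\star=\mathrm P\Delta+o_P(1)|\Delta|$. As $\mathrm P$ is injective, (A.6) implies $\Delta=O_P(b)$, whence
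$$
g=g^\star+\mathrm P\Delta+o_P(b). \tag{A.7}
$$
With probability tending to one, $\widehat\theta$ is an interior point of $\Theta$, and the gradient of the criterion vanishes there:
$$
\mathrm P(\widehat\theta)^\top\big[V(\widehat\theta)+V(\widehat\theta)^\top\big]g=-\big[g^\top\partial_jV(\widehat\theta)\,g\big]_{j=1,\dots,\kappa}=O_P(b^2).
$$
By continuity of $\mathrm P(\cdot)$ and $V(\cdot)$, it follows that $\mathrm P^\top Wg=o_P(b)$. The matrix $\mathrm P^\top W\mathrm P$ is positive definite, so inserting (A.7) yields $\Delta=-Gg^\star+o_P(b)$. Together with (G2), this proves (4.2). $\square$
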